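# Quantile Recalibration with Near-Exact Minimax Error for Every Source Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile recalibration adapts a network at test time by mapping each neuron's activations back to their source distribution. Its finite-sample guarantee, due to Mehrbod et al., has order $K^{-4}+n_S^{-1}+n_T^{-1}$ for $K+1$ stored statistics, $n_S$ source samples and $n_T$ target samples. It requires a smooth density bounded away from zero, which excludes both Gaussian and ReLU activations. We remove all density assumptions and prove lower bounds for each of the three terms. Put $N=n_T+1$. For every atomless source with finite variance, the minimax error over increasing corruptions is exactly $V_N$, the average variance of the order statistics of $N$ source draws. A recalibration rule with the same memory has expected error at most $\big(1+N/n_S+(e^{(K+1)(K+2)/N}-1)^{-1}\big)V_N$, and a variant satisfies a high-probability bound. Under the original assumptions, the rule attains the exact asymptotic minimax constant.

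## 1. Introduction

A network deployed under distribution shift produces activations unlike those seen in training. Test-time normalization (TTN) restores their mean and variance [2, 3]. Adaptive Quantile Recalibration (AQR), introduced by Mehrbod, Vianna, Nanfack, Wolf and Belilovsky [1], restores their quantiles and can therefore undo nonlinear increasing corruptions.

Theorem 1 of [1] quantifies this for a single neuron. If the source density is at least $\underline f>0$ on its support interval and has derivative bounded by $L$, then with probability at least $1-2\delta$,

$$
\mathrm{MSE}\le \frac{3L^2}{64\underline f^6K^4}+\frac{3\log(2/\delta)}{2\underline f^2}\Big(\frac1{n_S}+\frac1{n_T}\Big).\tag{1}
$$

The hypothesis forces bounded support, so (1) does not address the tails that the experiments of [1] identify as a main difficulty. It also leaves open how far AQR is from the best possible method.

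We resolve both issues with **L-moment Quantile Recalibration (LQR)**. Like the map analyzed in [1], it stores $K+1$ numbers per neuron and uses only the rank of a test activation. It differs in which numbers are stored and how they are interpolated. Section 3.3 shows that a change is necessary. Our results are the following.

- **A bound without density assumptions.** For every source with finite variance and all sample sizes, the expected error of LQR is at most
$$\Big(1+\frac N{n_S}+\frac1{e^{(K+1)(K+2)/N}-1}\Big)V_N$$
(Theorem 1). A high-probability version implies a bound of the form (1), up to an absolute constant (Theorem 2).
- **The exact cost of a finite batch.** For each atomless source, no method has worst-case error below $V_N$, even if it knows the source (Theorem 3a).
- **The exact asymptotic constant.** On the class considered in [1], the minimax error is asymptotic to $(n_S^{-1}+n_T^{-1})/(6\underline f^2)$, and LQR attains it (Theorem 3b).
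- **The memory requirement.** Relative excess error $\varepsilon$ requires $(1+o(1))\sqrt{N\log(1/\varepsilon)}$ continuous statistics of the source distribution, and that many suffice, when $\varepsilon\to0$ and $\log(1/\varepsilon)=o(N)$ (Theorem 3c).

## 2. Related Work

The closest result is (1). Danda et al. [4] subsequently proposed adaptation by matching geometric quantiles, with guarantees that relate population losses.

The ideal recalibration map is a one-dimensional optimal transport map. Minimax rates for transport maps are known under regularity conditions on the map or the densities [5–7]. Recent work on the line includes a private quantile-based estimator for densities bounded above and below [8], and an equivalence with Wasserstein distribution estimation [9]. We place no regularity condition on the map and determine the risk separately for each source.

Bobkov and Ledoux [10] showed that $V_N$ is comparable to the expected squared Wasserstein error of the empirical measure, and bounded it by the functional we call $J_1$. Here $V_N$ is identified as an exact minimax value.

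The components of LQR are classical. Replacing ranks by expected order statistics is the idea behind normal scores. Averaging sorted subsamples appears in [11] and in quantile normalization [12]. Lando and Tedesco [13] give $W_1$ bounds for related estimators. Legendre expansions of quantile functions and L-moments are due to Sillitto [14] and Hosking [15]. Lemma 2 is the known spectral decomposition of the Bernstein–Durrmeyer operator [16], recently applied to order statistics for barycenter estimation [17]. Our contribution is the risk bound and its converses.

Those converses follow the principle that invariant rules are minimax, established for distribution function estimation by Yu and Chow [18]. We use the indistinguishable sequences of [19], the van Trees inequality [20], and the Borsuk–Ulam method of [21].

## 3. Methodology

We treat one neuron and suppress its index. On $\mathbb R^n$ we use $\langle a,b\rangle_n=n^{-1}\sum_r a_rb_r$. Let $e_{n,0},\dots,e_{n,n-1}$ be the orthonormal polynomials on $\{1,\dots,n\}$, where $e_{n,j}$ has degree $j$ and positive leading coefficient. Put

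$$
\lambda_{n,j}=\prod_{i=1}^j\frac{(n-i)_+}{n+i},
$$

so that $\lambda_{n,0}=1$ and $\lambda_{n,j}=0$ for $j\ge n$.

### 3.1 Setup Phase: Source L-Moments

Sort the $n_S$ source activations into a vector $X^\uparrow$ and store

$$
\hat c_j=\lambda_{n_S,j}^{-1/2}\langle X^\uparrow,e_{n_S,j}\rangle_{n_S},\qquad 0\le j\le\min(K,n_S-1).
$$

These are rescaled sample L-moments. They do not depend on the test batch size.

### 3.2 Inference Phase: From Ranks to Activations

Given a test activation and $n_T$ other target activations, let $N=n_T+1$ and $M=\min(N,n_S)$. Compute the rank $R$ of the test activation among these $N$ values, breaking ties with independent uniform labels. LQR outputs $\hat\theta_R$, where

$$
\hat\theta=\sum_{j=0}^{\min(K,M-1)}\sqrt{\lambda_{M,j}}\;\hat c_j\,e_{N,j}\in\mathbb R^N.\tag{2}
$$

We call a vector indexed by ranks a *table*. A batch of size $N$ is recalibrated by one sort and $N$ table lookups.

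### 3.3 Treatment of the Tails

The map analyzed in [1] sends rank $N$ to the largest source observation. For a standard exponential source and $n_S\ge N\ge2$, Lemma 1 shows that its expected error is at least

$$
V_N+\frac1N\Big(\sum_{l=N+1}^{n_S}\frac1l\Big)^2.
$$

For every $K$ and $N$, this diverges as $n_S\to\infty$. That map therefore cannot satisfy our bound.

In their experiments, Mehrbod et al. replace the two source extremes by averages of sub-batch extremes. When $n_S\ge N$ and $K\ge N-1$, the proof of Lemma 3 shows that (2) is the average of all sorted source sub-batches of size $N$. LQR thus extends their heuristic to every rank.

### 3.4 Analysis in the One-Hidden-Layer Model

**Setting.** Let $P$ be the law of a coordinate of $\phi(Wx+b)$ on source inputs. The source sample and the clean test values $X_0,\dots,X_{n_T}$ are independent draws from $P$.

**Corruption model.** We observe $Y_l=k(X_l)$, where $k:\mathbb R\to\mathbb R$ is unknown and strictly increasing. A method builds a map $T$ from the source sample and $Y_1,\dots,Y_{n_T}$. Its error and risk are

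$$
\mathrm{MSE}(T)=\mathbb E\big[(T(Y_0)-X_0)^2\mid\text{samples}\big],\qquad \mathcal R(T;P,k)=\mathbb E\,\mathrm{MSE}(T).
$$

**Result.** Write $X_{r:N}$ for the $r$-th smallest of $N$ draws from $P$, and define

$$
\mu_N=(\mathbb EX_{r:N})_{r=1}^N,\qquad V_N=V_N(P)=\frac1N\sum_{r=1}^N\operatorname{Var}(X_{r:N}).
$$

The table $\mu_N$ has risk $V_N$ under every corruption. Appendix A bounds the additional risk of LQR, and Appendix B proves the lower bounds.

## 4. Examples

| Source | Minimax risk $V_N$ | Covered by (1) |
|---|---|---|
| Uniform on $[0,1]$ | $1/(6(N+1))$ | Yes |
| Standard exponential | $N^{-1}\sum_{l\le N}l^{-1}$ | No |
| Standard Gaussian | of order $(\log\log N)/N$, by [10] | No |

Thus no method achieves the rate $1/n_T$ uniformly over corruptions of a Gaussian source.

Take $n_S=10{,}000$ and $N=128$, the sample counts used in [1], with one activation per input. With 25 stored numbers, the risk of LQR is below $1.02\,V_N$ for every source with finite variance.

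## 5. Conclusion

Quantile recalibration needs only finite variance to come within an explicit factor of the minimax error. The factor is close to one when $n_S\gg N$ and $K\gg\sqrt N$. Our analysis retains the independent samples and per-neuron increasing corruptions of [1], and we make no claim about classification accuracy. The constant in Theorem 2 is not optimized. The two bounds in Theorem 3c share their exponential term but differ by a factor $2(1+x)$, where $x=(K+1)(K+2)/N$.

## References

[1] P. Mehrbod, P. Vianna, G. Nanfack, G. Wolf, E. Belilovsky. Test time adaptation using adaptive quantile recalibration. arXiv:2511.03148.

[2] Z. Nado et al. Evaluating prediction-time batch normalization for robustness under covariate shift. arXiv:2006.10963.

[3] S. Schneider et al. Improving robustness against common corruptions by covariate shift adaptation. NeurIPS, 2020.

[4] S. Danda, A. Challa, S. Mehendale, S. Saha. Matching high-dimensional geometric quantiles for test-time adaptation of transformers and convolutional networks alike. arXiv:2601.11022.

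[5] J.-C. Hütter, P. Rigollet. Minimax estimation of smooth optimal transport maps. arXiv:1905.05828.

[6] T. Manole, S. Balakrishnan, J. Niles-Weed, L. Wasserman. Plugin estimation of smooth optimal transport maps. arXiv:2107.12364.

[7] S. Balakrishnan, T. Manole. Stability bounds for smooth optimal transport maps and their statistical implications. arXiv:2502.12326.

[8] C. Lalanne, D. Rodríguez-Vítores, F. Iutzeler, J.-M. Loubes. Minimax private estimation of smooth optimal-transport maps. arXiv:2606.04683.

[9] S. Balakrishnan. The fundamental limits of valid transport map estimation. arXiv:2606.30574.

[10] S. Bobkov, M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. Mem. AMS, 2019.

[11] W. Kaigh, P. Lachenbruch. A generalized quantile estimator. Comm. Statist. Theory Methods, 1982.

[12] B. Bolstad, R. Irizarry, M. Åstrand, T. Speed. A comparison of normalization methods for high density oligonucleotide array data based on variance and bias. Bioinformatics, 2003.

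[13] T. Lando, L. Tedesco. Nonparametric inference based on expected order statistics. arXiv:2605.25897.

[14] G. Sillitto. Derivation of approximants to the inverse distribution function of a continuous univariate population from the order statistics of a sample. Biometrika, 1969.

[15] J. Hosking. L-moments: analysis and estimation of distributions using linear combinations of order statistics. JRSS B, 1990.

[16] M.-M. Derriennic. Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés. J. Approx. Theory, 1981.

[17] Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes. arXiv:2612.35086.

[18] Q. Yu, M.-S. Chow. Minimaxity of the empirical distribution function in invariant estimation. Ann. Statist., 1991.

[19] S. Jakobsen, T. Sørensen, V. Conitzer. Timeability of extensive-form games. arXiv:1502.03430.

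[20] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.

[21] R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. Manuscripta Math., 1989.

[22] W. Hoeffding. A class of statistics with asymptotically normal distribution. Ann. Math. Statist., 1948.

[23] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

## Appendix A. Finite-Sample and Finite-Memory Analysis of LQR

**Setting and Notation.** Let $F$ and $H$ be the distribution and quantile functions of $P$. Let $\ell_0,\ell_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, with positive leading coefficients. Define

$$
c_j=\int_0^1H\ell_j,\qquad A_{N,K}=\sum_{j>K}\lambda_{N,j}c_j^2,\qquad J_s=\int_0^1\big(u(1-u)\big)^sH^{(s)}(u)^2\,du.
$$

We use $J_1$ only when $H$ is locally absolutely continuous on $(0,1)$. For $s\ge2$, we use $J_s$ only when $H^{(s-1)}$ is absolutely continuous on $[0,1]$.

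**Assumptions.** Throughout, $P$ has finite variance. For comparison with [1], let $\mathcal C$ be the class of laws supported on an interval, with a $C^1$ density there satisfying $0<\underline f\le f\le\overline f$ and $|f'|\le L$.

**Main Theoretical Results.**

**Theorem 1 (Error Bound for Every Source).** *For every $P$ with finite variance, every strictly increasing $k$, and all $n_S\ge1$, $n_T\ge0$, $K\ge0$,*

$$
\mathcal R(T^{\rm LQR};P,k)\le\min\Big\{\Big(1+\frac N{n_S}\Big)V_N,\;2V_M\Big\}+A_{N,K},\tag{3}
$$

$$
A_{N,K}\le\frac{\lambda_{N,K+1}}{1-\lambda_{N,K+1}}V_N\le\frac{V_N}{e^{(K+1)(K+2)/N}-1}.\tag{4}
$$

*Moreover, whenever the right-hand sides are defined and $1\le s\le K+1$,*

$$
V_N\le\frac{J_1}{N+1},\qquad A_{N,K}\le e^{-K^2/N}\frac{(K+1-s)!}{(K+1+s)!}J_s.\tag{5}
$$

*In particular, for $P\in\mathcal C$ and $K,n_T\ge1$,*

$$
\mathcal R(T^{\rm LQR};P,k)\le\frac{L^2e^{-K^2/N}}{30\underline f^6K^4}+\frac1{6\underline f^2}\Big(\frac1{n_S}+\frac1{n_T}\Big).\tag{6}
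$$

For a confidence statement we use the median device of [23]. Given $\delta\in(0,1)$, let $b$ be the least odd integer with $b\ge6\log(1/\delta)$. Form $b$ disjoint source blocks of size $n'=\lfloor n_S/b\rfloor$ and $b$ disjoint target blocks of size $N'-1=\lfloor n_T/b\rfloor$. For each $j$, store the median of the blockwise values of $\hat c_j$. Build the table (2) from these medians, with sizes $n',N'$. Rank $Y_0$ against each target block and output the median of the $b$ table entries. This map $T^{\rm med}$ also stores at most $K+1$ numbers.

**Theorem 2 (High-Probability Bound).** *In the setting of Theorem 1, if $n_S\ge b$, then with probability at least $1-2\delta$,*

$$
\mathrm{MSE}(T^{\rm med})\le C\Big[2b\Big(1+\frac N{n_S}\Big)V_N+A_{N,K}\Big],\qquad C=48\cdot49.
$$

**Proof Strategy and Key Lemmas.** We split the risk exactly into $V_N$ and the error of the table. The polynomial bases diagonalize the bias of the table, and a subsampling identity controls its variance.

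**Lemma 1 (Exact Risk Decomposition).** *If a table $\theta$ is independent of the target data and labels, then*

$$\mathbb E(\theta_R-X_0)^2=V_N+\mathbb E\|\theta-\mu_N\|_N^2.$$

*Proof.* Let $\xi_l$ be the tie-breaking labels and put $U_l=F(X_l-)+\xi_lP(\{X_l\})$. These variables are independent and uniform. Almost surely, $X_l=H(U_l)$ and $R$ is the rank of $U_0$. Hence $R$ is uniform and independent of the order statistics, and $X_0=X_{R:N}$. Condition on $R$ and expand the square. ∎

**Lemma 2 (Diagonalization; cf. [16]).** *Define $B_n:L^2(0,1)\to\mathbb R^n$ by $(B_ng)_r=\mathbb Eg(U_{r:n})$. Then $B_n\ell_j=\sqrt{\lambda_{n,j}}\,e_{n,j}$ for $j<n$, and $B_n\ell_j=0$ for $j\ge n$. Consequently,*

$$
\mu_n=\sum_{j<n}\sqrt{\lambda_{n,j}}\,c_je_{n,j},\qquad V_n=\sum_{j\ge0}(1-\lambda_{n,j})c_j^2.\tag{7}
$$

*Proof.* By the beta density of $U_{r:n}$, the adjoint is $(B_n^*a)(u)=\mathbb E\,a_{1+\mathrm{Bin}(n-1,u)}$. Beta and binomial moments give

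$$
B_n:\ u^j\mapsto\frac{r(r+1)\cdots(r+j-1)}{(n+1)\cdots(n+j)},\qquad
B_n^*:\ (r-1)\cdots(r-j)\mapsto(n-1)\cdots(n-j)\,u^j.
$$

Neither operator raises degree. So for $j<n$, the vector $B_n\ell_j$ has degree $j$ and is orthogonal to all lower degrees, which gives $B_n\ell_j=\beta_je_{n,j}$ with $\beta_j>0$. The same argument and adjointness give $B_n^*e_{n,j}=\beta_j\ell_j$. Comparing leading coefficients in $B_n^*B_n\ell_j=\beta_j^2\ell_j$ yields $\beta_j^2=\lambda_{n,j}$.

The range of $B_n^*$ consists of polynomials of degree below $n$, so $B_n\ell_j=0$ for $j\ge n$. Finally, $\mu_n=B_nH$ and $V_n=\int H^2-\|\mu_n\|_n^2$. ∎

**Lemma 3 (Source Sampling Error).** *Define $\hat c_j$ as in Section 3.1 for all $j<n=n_S$. Then $\mathbb E\hat c_j=c_j$, and for $1\le M\le n$,*

$$\sum_{j<M}\lambda_{M,j}\operatorname{Var}(\hat c_j)\le\frac MnV_M.$$

*Proof.* Unbiasedness follows from (7). Let $\bar X\in\mathbb R^M$ be the average of the sorted subsamples over all $M$-element subsets of the source sample. Then $\bar X=DX^\uparrow$, where $D_{rs}$ is the fraction of $M$-subsets of $\{1,\dots,n\}$ whose $r$-th element is $s$.

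Apply $D$ to $(g(U_{s:n}))_s$ and take expectations. Each fixed subsample is itself an independent uniform sample, so $DB_ng=B_Mg$ for every $g\in L^2$. Since $X^\uparrow=\sum_{j<n}\hat c_jB_n\ell_j$, we obtain

$$\bar X=\sum_{j<M}\sqrt{\lambda_{M,j}}\,\hat c_je_{M,j}.$$

The sum to be bounded therefore equals $M^{-1}\sum_r\operatorname{Var}(\bar X_r)$. The variance of a U-statistic of order $M$ on $n$ observations is at most $M/n$ times the variance of its symmetric kernel [22]. Thus $\operatorname{Var}(\bar X_r)\le(M/n)\operatorname{Var}(X_{r:M})$. ∎

**Intuition.** The source error is compared directly with the unavoidable error $V_M$. No distribution function is inverted, so no density enters.

**Lemma 4 (Eigenvalue Inequalities).**

*(i) $1-\frac{j(j+1)}{N+1}\le\lambda_{N,j}\le e^{-j(j+1)/N}$.*

*(ii) Both $\lambda_{N,j}$ and $N(1-\lambda_{N,j})$ are nondecreasing in $N$.*

*(iii) For $1\le n\le N$, we have $2\big(1-\sqrt{\lambda_{N,j}\lambda_{n,j}}\big)\le(1+N/n)(1-\lambda_{N,j})$.*

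*Proof.* Put $x_i=(N-i)_+/(N+i)$. Part (i) follows from $1-\prod x_i\le\sum(1-x_i)$, $1-x_i\le2i/(N+1)$ and $x_i\le e^{-2i/N}$.

For (ii), each $x_i$ is nondecreasing in $N$, and telescoping gives

$$N(1-\lambda_{N,j})=\sum_{i=1}^j\lambda_{N,i-1}\frac{2iN}{N+i}.$$

For (iii), put $\kappa=(n+N)/(2n)$ and $y_i=\big(x_i(n-i)_+/(n+i)\big)^{1/2}\le x_i$. We claim that $1-y_i\le\kappa(1-x_i)$. If $i\ge n$, then $\kappa(1-x_i)\ge\kappa(1-x_n)=1$. If $i<n$, then

$$
z_i:=1-\kappa(1-x_i)=\frac{N(n-i)}{n(N+i)}>0,\qquad\frac{y_i^2}{z_i^2}=\frac{1-i^2/N^2}{1-i^2/n^2}\ge1.
$$

This proves the claim. Hence

$$
1-\prod_{i\le j}y_i=\sum_{i\le j}(1-y_i)\prod_{l<i}y_l\le\kappa\sum_{i\le j}(1-x_i)\prod_{l<i}x_l=\kappa(1-\lambda_{N,j}).\qquad∎
$$

**Lemma 5 (Smoothness Identity).** *If $J_s<\infty$, then $J_s=\sum_{j\ge s}\omega_{j,s}c_j^2$, where $\omega_{j,s}=(j+s)!/(j-s)!$.*

*Proof.* Put $w=u(1-u)$. We use the classical Legendre identity $(w^s\ell_j^{(s)})^{(s)}=(-1)^s\omega_{j,s}\ell_j$ for $j\ge s$. Integrating by parts $s$ times gives

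$$
\int w^s\ell_j^{(s)}\ell_i^{(s)}=\omega_{j,s}\mathbf 1_{i=j},\qquad\int w^s\ell_j^{(s)}H^{(s)}=\omega_{j,s}c_j.
$$

For $s\ge2$, the boundary terms vanish because $w^s$ has zeros of order $s$. For $s=1$, they vanish because $H$ is monotone and integrable, so $wH\to0$ at both ends. Polynomials are dense in $L^2(w^s\,du)$, and Parseval's identity applies. ∎

**Lemma 6 (Pointwise Medians).** *Let $g_1,\dots,g_b$ be independent random elements of some $L^2(\nu)$, with $b$ odd and $\mathbb E\|g_l-g\|^2\le v$. With probability at least $1-e^{-b/6}$, their pointwise median $\tilde g$ satisfies $\|\tilde g-g\|^2\le48v$.*

*Proof.* Call $l$ bad if $\|g_l-g\|^2>16v$, an event of probability at most $1/16$. By Chernoff's bound, the number $q$ of bad indices satisfies

$$\Pr(q\ge b/4)\le\exp\big(-b(\tfrac14\log4+\tfrac34\log\tfrac45)\big)\le e^{-b/6}.$$

At each point, at least $b/2-q$ good indices satisfy $|g_l-g|\ge|\tilde g-g|$. Summing over good indices and integrating shows that, when $q<b/4$,

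$$\|\tilde g-g\|^2\le\frac{b-q}{b/2-q}\,16v\le48v.\qquad∎$$

**Proof of Theorem 1.**

**Step 1: Bias and Variance.** By (2), (7) and Lemmas 1 and 3,

$$
\mathcal R\le V_N+\sum_{j\ge0}\big(\sqrt{\lambda_{N,j}}-\sqrt{\lambda_{M,j}}\big)^2c_j^2+\frac M{n_S}V_M+A_{N,K}.
$$

If $n_S\ge N$, then $M=N$ and (3) follows. Otherwise $M=n_S$, and by (7) the first three terms sum to

$$\sum_j2\big(1-\sqrt{\lambda_{N,j}\lambda_{M,j}}\big)c_j^2.$$

This is at most $(1+N/n_S)V_N$ by Lemma 4(iii), and at most $2V_M$ by Lemma 4(ii).

**Step 2: Truncation.** Since $\lambda_{N,j}$ is nonincreasing in $j$, for $j>K$ we have

$$\lambda_{N,j}\le\frac{\lambda_{N,K+1}}{1-\lambda_{N,K+1}}(1-\lambda_{N,j}).$$

Multiply by $c_j^2$, sum, and use (7) and Lemma 4(i) to obtain (4).

**Step 3: Smooth Sources.** Lemmas 4(i) and 5 give $V_N\le\sum_jj(j+1)c_j^2/(N+1)=J_1/(N+1)$. Since $\omega_{j,s}$ increases with $j$, they also give $A_{N,K}\le e^{-K^2/N}J_s/\omega_{K+1,s}$. This proves (5).

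On $\mathcal C$ we have $|H'|\le1/\underline f$ and $|H''|\le L/\underline f^3$. Hence $J_1\le1/(6\underline f^2)$ and $J_2\le L^2/(30\underline f^6)$. Finally, $\omega_{K+1,2}\ge K^4$ and $(1+N/n_S)/(N+1)\le1/n_T+1/n_S$, which proves (6). ∎

**Proof of Theorem 2.**

**Step 1: Source Blocks.** Let $\hat\theta$ be the table built from one source block. Put $\bar\theta=\mathbb E\hat\theta$ and $v=\mathbb E\|\hat\theta-\bar\theta\|_{N'}^2$. Let $\tilde\theta$ be the table built from the median coefficients. Apply Lemma 6 on the set of indices in (2), with masses $\lambda_{\min(N',n'),j}$. With probability at least $1-\delta$, we have $\|\tilde\theta-\bar\theta\|_{N'}^2\le48v$. On this event, Cauchy–Schwarz gives

$$
\|\tilde\theta-\mu_{N'}\|_{N'}^2\le49\big(\|\bar\theta-\mu_{N'}\|_{N'}^2+v\big)=49\,\mathbb E\|\hat\theta-\mu_{N'}\|_{N'}^2.
$$

**Step 2: Target Blocks.** Condition on the source sample. The $b$ blockwise outputs are independent random functions of $X_0$ and its label. By Lemma 1, each has expected squared error $V_{N'}+\|\tilde\theta-\mu_{N'}\|_{N'}^2$. Apply Lemma 6 again, followed by Theorem 1 at sizes $n',N'$. With overall probability at least $1-2\delta$,

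$$
\mathrm{MSE}(T^{\rm med})\le48\cdot49\Big[\Big(\frac1{N'}+\frac1{n'}\Big)N'V_{N'}+A_{N',K}\Big].
$$

Lemma 4(ii) gives $N'V_{N'}\le NV_N$ and $A_{N',K}\le A_{N,K}$. The inequalities $N'\ge N/b$ and $n'\ge n_S/(2b)$ complete the proof. ∎

**Comparison with AQR and Practical Implications.**

**The original class.** We have $b\le6\log(2/\delta)$. On $\mathcal C$, Theorem 2 and (5) therefore give (1) up to an absolute constant, with an extra factor $e^{-K^2/N}$ on the first term. In the excluded case $n_S<b$, the right side of (1) is already at least a constant times the squared length of the support.

**Higher smoothness.** LQR has truncation error $O(K^{-2s})$ whenever $J_s<\infty$, without knowing $s$. Linear interpolation cannot improve on $K^{-4}$: for $H(u)=u+u^2$, its integrated squared error on uniform knots is exactly $1/(30K^4)$.

**Consistency.** By (7) and dominated convergence, the bound (3) tends to zero as $K,n_S,n_T\to\infty$, for every source with finite variance.

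**The full layer.** Expected errors add over neurons, whatever their dependence. For $m$ neurons, Theorem 2 holds simultaneously with $\delta/m$ in place of $\delta$.

## Appendix B. Lower Bounds

**Main Theoretical Result.** Infima below range over all measurable, possibly randomized methods, including those that use the numerical values of the target activations.

**Theorem 3 (Optimality).**

*(a) Let $P$ be atomless with finite variance, and let the method know $P$. For every $N$,*

$$\inf_T\sup_k\mathcal R(T;P,k)=V_N(P).$$

*(b) Let $P$ be atomless with finite variance and $J_1(P)<\infty$. For $\rho>0$, put $\mathcal U=\{P'\ll P:|dP'/dP-1|\le\rho\}$. Then*

$$
\liminf_{n_S,n_T\to\infty}\frac{\inf_T\sup_{P'\in\mathcal U,\,k}\mathcal R(T;P',k)}{n_S^{-1}+n_T^{-1}}\ge J_1(P).
$$

*If $\overline f>\underline f$ and $L>0$, the same ratio with $\mathcal C$ in place of $\mathcal U$ converges to $1/(6\underline f^2)$. LQR attains this limit whenever $K^4/\min(n_S,n_T)\to\infty$.*

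*(c) Consider sources whose quantile function $H$ is strictly increasing and Lipschitz. Suppose a method accesses the source only through a vector $S(H)\in\mathbb R^{K+1}$, where $S$ is continuous in the uniform norm. Let $\varepsilon_{N,K}$ be the infimum of those $\varepsilon$ for which some such $S$ and method satisfy $\mathcal R\le(1+\varepsilon)V_N$ for all these sources and all $k$. With $x=(K+1)(K+2)/N$,*

$$
\frac{\lambda_{N,K+1}}{2x}\le\varepsilon_{N,K}\le\frac{(1+x)\lambda_{N,K+1}}{x}.
$$

*Consequently, if $\varepsilon\to0$ and $\log(1/\varepsilon)=o(N)$, the least $K$ with $\varepsilon_{N,K}\le\varepsilon$ is $(1+o(1))\sqrt{N\log(1/\varepsilon)}$.*

Population percentiles, moments and L-moments are all admissible in (c).

**Proof Strategy and Key Lemma.** We construct a random corruption that hides almost everything except ranks. This reduces an arbitrary method to a table, to which Lemma 1 applies.

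We use the following fact [19, Theorem 10]. For every integer $G$ and every $\eta>0$, there are bounded random integers $Z_1<\dots<Z_G$ such that any two subsequences of the same length, taken at fixed indices, have laws within total variation distance $\eta$.

**Lemma 7 (Reduction to Ranks).** *Fix $N$ and a family $\mathcal P$ of atomless laws with uniformly integrable second moments. Suppose a method outputs $T(\Omega,Y_0,\dots,Y_{N-1})$, where $\Omega$ is independent of the target data and its law may depend on $P$ but not on $k$. For every $\gamma>0$, there is a bounded table-valued function $\theta$ such that, for all $P\in\mathcal P$,*

$$
\big(V_N(P)+\mathbb E\|\theta(\Omega)-\mu_N(P)\|_N^2\big)^{1/2}\le\sup_k\mathcal R(T;P,k)^{1/2}+\gamma.
$$

Here $\Omega$ contains the source information and any internal randomness of the method.

*Proof.* **Step 1: The Corruption.** Take $G>N$, $\eta\in(0,1)$ and $Z$ as above, independent of everything else. Define

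$$\psi\big((g-1+\xi)/G\big)=Z_g+\xi,\qquad 1\le g\le G,\quad 0<\xi\le1.$$

Let $F^\eta=(1-\eta)F+\eta\Phi$, where $\Phi$ is the standard normal distribution function, and let $H^\eta$ be its inverse. Every realization of $k=\psi\circ F^\eta$ is strictly increasing on $\mathbb R$.

**Step 2: Simulation from Ranks.** Let $U=(U_0,\dots,U_{N-1})$ have independent uniform entries and rank vector $\sigma$. Write $GU_l=I_l-1+\xi_l$ with $I_l=\lceil GU_l\rceil$. The $\xi_l$ are independent, uniform, and independent of $I$. Put $Y_l^*=Z_{\sigma_l}+\xi_l^*$, with fresh independent uniform variables $\xi_l^*$.

The entries of $I$ are distinct with probability at least $1-N^2/G$. Given such an $I$, the vector $\sigma$ is determined, and $(Z_{I_l})_l$ and $(Z_{\sigma_l})_l$ are two subsequences of $Z$ permuted in the same way. Therefore

$$d_{\rm TV}\big((I,\psi(U)),(I,Y^*)\big)\le\eta+N^2/G.\tag{8}$$

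**Step 3: Comparison of Losses.** Let $[t]$ denote $t$ clipped to $[-B,B]$, and put $\Lambda(t,z)=([t]-[z])^2$. Then $\Lambda(t,z)\le\min\{(t-z)^2,4B^2\}$, and $\Lambda$ is $4B$-Lipschitz in $[z]$. Write $\approx$ for equality up to $C_NB^2(\eta+1/G)$, where $C_N$ depends only on $N$. Averaging over the random $k$ gives

$$
\begin{aligned}
\sup_k\mathcal R(T;P,k)&\ge\mathbb E\Lambda\big(T(\Omega,k(X)),X_0\big)\\
&\approx\mathbb E\Lambda\big(T(\Omega,\psi(U)),H^\eta(U_0)\big)\\
&\approx\mathbb E\Lambda\big(T(\Omega,\psi(U)),H(I_0/G)\big)\\
&\approx\mathbb E\Lambda\big(T(\Omega,Y^*),H(I_0/G)\big)\\
&\approx\mathbb E\Lambda\big(T(\Omega,Y^*),H(U_0)\big).
\end{aligned}
$$

The first approximation changes the law of the clean target values from $F$ to $F^\eta$, at total variation cost at most $N\eta$. The third is (8). The second and fourth use

$$
\int_0^1\big|[H^\eta]-[H]\big|=\int_{-B}^B|F^\eta-F|\le2B\eta,\qquad
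\mathbb E\big|[H(I_0/G)]-[H(U_0)]\big|\le\frac{2B}G.
$$

The last inequality holds by monotonicity, with $[H(1)]$ understood as a limit.

**Step 4: The Table.** Set $R=\sigma_0$ and $\theta_r(\omega)=\mathbb E\big([T(\omega,Y^*)]\mid R=r\big)$. This function does not depend on $P$. Since $\sigma$ is independent of the order statistics of $U$, the variables $Y^*$ and $U_0=U_{R:N}$ are independent given $(\Omega,R)$. By Jensen's inequality, the last expectation in the chain is at least $\mathbb E(\theta_R(\Omega)-[H(U_0)])^2$. Lemma 1 and the triangle inequality now bound the left side of the lemma by

$$
\Big(\sup_k\mathcal R(T;P,k)+4C_NB^2(\eta+1/G)\Big)^{1/2}+\|H-[H]\|_{L^2}.
$$

Choose $B$ large, uniformly over $\mathcal P$, and then choose $\eta$ and $1/G$ small. ∎

**Proof of Theorem 3a.** Apply Lemma 7 with $\mathcal P=\{P\}$ and let $\gamma\to0$. The table $\mu_N$ attains the bound by Lemma 1. ∎

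**Proof of Theorem 3b.**

**Step 1: Perturbations.** Fix integers $d,D\ge1$. Put $s_l(u)=\sqrt2\sin(\pi lu)/(\pi l)$ and $\Gamma_t(u)=u+\sum_{l=1}^dt_ls_l(u)$. For $|t|\le\tau$ with $\tau$ small, the law $P_t$ with distribution function $\Gamma_t\circ F$ belongs to $\mathcal U$. Its density with respect to $P$ is $\Gamma_t'\circ F\in[1/2,2]$. Its Fisher information $\mathcal I(t)$ tends to the identity as $t\to0$, because the $s_l'$ are orthonormal.

The coefficients of $P_t$ are

$$c_j(t)=\int_0^1H(u)\,\ell_j(\Gamma_t(u))\,\Gamma_t'(u)\,du,$$

which are polynomials in $t$. Integration by parts gives $\partial_lc_j(0)=\int H(\ell_js_l)'=-\int\ell_js_lH'$. Parseval's identity for $\mathbf 1_{[0,u]}$ in the cosine basis gives $\sum_{l\ge1}s_l(u)^2=u(1-u)$. Hence

$$
\sum_{j\ge0}|\nabla c_j(0)|^2=\sum_{l\le d}\int s_l^2H'^2\longrightarrow J_1(P)\qquad(d\to\infty).\tag{9}
$$

**Step 2: Coefficient Estimation.** Apply Lemma 7 to $\{P_t\}$ with $\gamma=1/(n_S+n_T)$, which is $o\big((n_S^{-1}+n_T^{-1})^{1/2}\big)$. For $N>D$, put $\check c_j=\lambda_{N,j}^{-1/2}\langle\theta(\Omega),e_{N,j}\rangle_N$. By (7), the risk of the table at $P_t$ is at least

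$$
\sum_{j\le D}\Big[(1-\lambda_{N,j})c_j(t)^2+\lambda_{N,j}\,\mathbb E_t(\check c_j-c_j(t))^2\Big].\tag{10}
$$

Fix a smooth prior density $p$ supported in $|t|\le\tau$, with finite Fisher information. For every unit vector $v$, the van Trees inequality [20] states that

$$
\int\mathbb E_t(\check c_j-c_j(t))^2\,p\,dt\ge\frac{\big(\int v\cdot\nabla c_j\;p\,dt\big)^2}{n_S\int v^\top\mathcal I v\;p\,dt+\int(v\cdot\nabla p)^2/p\,dt}.
$$

Take $v$ parallel to $\nabla c_j(0)$, using the trivial bound zero if that gradient vanishes. For fixed $j$, we have $N(1-\lambda_{N,j})\to j(j+1)$. So the prior average of (10) is at least

$$\frac{\alpha_\tau-o(1)}{n_T}+\frac{\beta_\tau-o(1)}{n_S},$$

where $\alpha_\tau\to\sum_{j\le D}j(j+1)c_j^2$ and $\beta_\tau\to\sum_{j\le D}|\nabla c_j(0)|^2$ as $\tau\to0$. The lower limit in the theorem is at least $\min(\alpha_\tau,\beta_\tau)$. Let $\tau\to0$, then $D\to\infty$, then $d\to\infty$. Both quantities tend to $J_1(P)$, by Lemma 5 and (9).

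**Step 3: The Class $\mathcal C$.** Take $P$ uniform with density $f_0\in(\underline f,\overline f)$. Then $J_1(P)=1/(6f_0^2)$, and $P_t\in\mathcal C$ for small $\tau$. Let $f_0\downarrow\underline f$. The matching upper bound is (6). ∎

**Proof of Theorem 3c.** Write $\lambda=\lambda_{N,K+1}$.

**Step 1: Upper Bound.** Store $(c_0,\dots,c_K)$ and use the table $\sum_{j\le K}c_jB_N\ell_j$. Its risk is $V_N+A_{N,K}$. By (4) and Lemma 4(i),

$$\varepsilon_{N,K}\le\frac{\lambda}{1-e^{-x}}\le\frac{(1+x)\lambda}x.$$

**Step 2: Two Sources with the Same Summary.** Fix $\eta>0$. For a polynomial $g$ of degree at most $K+1$ with $\|g\|_{L^2}=1$, put

$$H_g(u)=\tfrac12g(0)+\eta u+\int_0^u(g')_+.$$

This is a strictly increasing Lipschitz function. It depends continuously on $g$ in the uniform norm, and $H_g-H_{-g}=g$. These polynomials form a sphere of dimension $K+1$. The Borsuk–Ulam theorem therefore gives a $g$ with $S(H_g)=S(H_{-g})$. Call the two sources $P_+$ and $P_-$.

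**Step 3: Their Excess Risk.** Suppose the method has risk at most $(1+\varepsilon)V_N$ at both sources. The variable $\Omega$ has the same law under both, and every table satisfies

$$
\|\theta-\mu_N(P_+)\|_N^2+\|\theta-\mu_N(P_-)\|_N^2\ge\tfrac12\|B_Ng\|_N^2\ge\lambda/2.
$$

Lemma 7, with $\gamma\to0$, gives $\varepsilon\big(V_N(P_+)+V_N(P_-)\big)\ge\lambda/2$.

The Legendre identity gives $\int u(1-u)g'^2\le(K+1)(K+2)$. Since $(g')_+^2+(-g')_+^2=g'^2$, inequality (5) and the triangle inequality yield

$$
V_N(P_+)+V_N(P_-)\le\frac{\big(\sqrt{(K+1)(K+2)}+\eta\big)^2}{N+1}.
$$

Letting $\eta\to0$ shows that $\varepsilon\ge\lambda/(2x)$.

**Step 4: The Required Memory.** For $K=o(N)$, we have

$$-\log\lambda=2\sum_{i\le K+1}\operatorname{artanh}(i/N)=(1+o(1))x.$$

Take $K=\lfloor a\sqrt{N\log(1/\varepsilon)}\rfloor$ with $a>0$ fixed. The two bounds give $\varepsilon_{N,K}=\varepsilon^{a^2+o(1)}$. This is eventually larger than $\varepsilon$ if $a<1$ and smaller if $a>1$. Since $\varepsilon_{N,K}$ is nonincreasing in $K$, the last assertion follows. ∎
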